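# THE EXACT WORST-CASE RATE OF THREE-OPERATOR SPLITTING FOR REDUCED-RANK LINEAR DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Low-rank sparse linear discriminant analysis (LSLDA) minimizes a quadratic loss with group lasso and nuclear norm penalties by three-operator splitting. Assuming that a minimizer exists, we determine the exact worst-case convergence exponent of this algorithm. Suppose there are $K$ classes and the limit is nonzero with rank $K-1-r$. If $r=0$, convergence is linear. If $r\ge1$, the distance to the set of minimizers after $t$ iterations is $O(t^{-1/2-1/(2\cdot4^r-2)})$, with a constant depending on the input. An explicit input with $2K$ variables and identity covariance attains this rate for every admissible step size. On this input, the published stopping rule reports the full rank $K-1$ at every sufficiently small tolerance, even when the minimizer has rank one. Squaring the tolerance gives the correct rank in the small-tolerance limit whenever the minimizer is unique, and no smaller power does so for all $K$. The slow inputs form a null set, and convergence is almost surely linear under Gaussian sampling with fixed tuning parameters. We also show that the objective always has quadratic growth, without strict complementarity.

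*Key words and phrases:* Convergence rate, discriminant analysis, error bound, nuclear norm penalty, rank selection, three-operator splitting.

## 1. Introduction

Many methods for high-dimensional linear discriminant analysis (LDA) are defined by a penalized convex program (e.g., Mai, Yang and Zou (2019); Bing, Li and Wegkamp (2024)). The LSLDA method of Zeng, Zhang and Mai (2023) uses two penalties, one to select variables and one to select the discriminant rank. It is computed by the splitting scheme of Davis and Yin (2017). Lemma 4 of Zeng, Zhang and Mai (2023) states that the iterates converge, but gives no rate. Their statistical theory concerns the exact minimizer, whereas the reported rank is read from the last iterate. The same number $\delta$ serves as the stopping tolerance and as the singular value threshold.

In this paper, we determine how far that convergence guarantee can be improved. The answer depends on the amount of rank reduction. A fit of full rank $K-1$ is always reached at a linear rate. For nonzero fits that lose one, two, or three dimensions, the exact worst-case rates are $t^{-2/3}$, $t^{-8/15}$, and $t^{-32/63}$. The upper bounds allow a singular covariance matrix and multiple minimizers, and the exponents do not involve the number of variables. In the matching examples, every spurious singular value decays more slowly than the residual monitored by the stopping rule. The algorithm can therefore miss the rank reduction entirely.

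There are two relevant lines of work on splitting methods. The first treats general convex problems (Davis and Yin (2017); Nguyen et al. (2025)). Davis and Yin (2017) obtain a residual of order $o(t^{-1/2})$ and, under strong convexity, a last-iterate distance of order $o(t^{-1/4})$. Their linear rate requires one of the two proximal terms to be smooth, which excludes LSLDA. The second line obtains local linear rates under nondegeneracy or strict complementarity (Molinari, Liang and Fadili (2019); Ding, Lu and Yang (2026)). Our almost sure result uses this known mechanism. Our main results need no such condition.

The analysis is also connected to error bounds. Zhou and So (2017) show that the Lipschitz error bound for nuclear norm regularization holds under strict complementarity and can fail without it. Yu, Li and Pong (2022) treat sums involving the nuclear norm, again under strict complementarity. Drusvyatskiy, Vavasis and Wolkowicz (2015) study the faces of the related ball defined by the entrywise $L_1$-norm plus the nuclear norm. We show that any positive group lasso weight removes the need for strict complementarity. The slow convergence thus arises only in the dual problem of dividing the gradient between the two penalties.

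For that dual problem, we use facial reduction (Borwein and Wolkowicz (1981)). We take from Sturm (2000) the ideas of losing one square root per reduction step and of attaining this loss with a chain of quadratic constraints. The passage from a Hölder error bound to a polynomial rate is standard (Borwein, Li and Tam (2017); Drusvyatskiy, Li and Wolkowicz (2017)). However, an actual sequence of iterates may be much faster than this rate. Ochiai, Sekiguchi and Waki (2024) prove tightness for alternating projections on $3\times3$ semidefinite matrices with two reduction steps and a suitably chosen initial point. Our examples have arbitrarily many steps, use the prescribed initial point zero, and cover every admissible step size.

The notation is as follows. We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, and $\|\cdot\|$ denotes the Frobenius or Euclidean norm. The rows of $B$ are $b_j^\top$, and its singular values are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$. We set $\|B\|_{2,1}=\sum_j\|b_j\|$ and $\|B\|_\star=\sum_i\sigma_i(B)$. The constants in $\lesssim$, $\gtrsim$, and $\asymp$ may depend on the input, the tuning parameters, and the step size, but not on $t$ or $\delta$.

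## 2. The Doubly Penalized Problem

### 2.1. Convex formulation and quadratic growth

Consider $n$ observations on $p$ variables from $K\ge2$ classes. Let $\widehat\Sigma$ be the within-class sample covariance matrix, and let $\widehat U\in\mathbb R^{p\times K}$ have columns $(n_k/n)^{1/2}(\bar X_k-\bar X)$. For $\lambda_1,\lambda_2>0$, LSLDA minimizes

$$
F(B)=\tfrac12\langle B,\widehat\Sigma B\rangle-\langle\widehat U,B\rangle+\Omega(B),\qquad \Omega(B)=\lambda_1\|B\|_{2,1}+\lambda_2\|B\|_\star. \tag{2.1}
$$

An *input* is any pair $(\widehat\Sigma,\widehat U)$ with $\widehat\Sigma$ nonzero and positive semidefinite, and $\mathrm{rank}(\widehat U)\le K-1$. Let $\mathcal B$ be the set of minimizers. When $\widehat\Sigma$ is singular, $F$ can be unbounded below, so we assume that $\mathcal B\ne\emptyset$.

Our first result describes the penalty, and holds for a wider class of losses.

**Theorem 1.** *Let $\lambda_1,\lambda_2>0$ and $F(B)=\ell(\mathcal XB)-\langle U,B\rangle+\Omega(B)$. Here, $\mathcal X$ is a linear map, and $\ell$ is differentiable and strongly convex on bounded sets. If the set $\mathcal B$ of minimizers is nonempty, then it is a polyhedron, and on every bounded set,*

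$$
F(B)-\min F\gtrsim\mathrm{dist}^2(B,\mathcal B).
$$

Problem (2.1) is the case $\mathcal XB=\widehat\Sigma^{1/2}B$ and $\ell=\|\cdot\|^2/2$. For general $\mathcal X$, quadratic growth can fail when $\lambda_1=0$ (Zhou and So (2017)).

**Remark 1.** Quadratic growth implies linear convergence of the proximal gradient method (Drusvyatskiy and Lewis (2018)). Hence, (2.1) could always be solved at a linear rate if the proximal map of $\Omega$ were available exactly. The slower rates below come from treating the two penalties separately.

### 2.2. The algorithm

A step size is *admissible* if $0<\gamma<2/\lambda_{\max}(\widehat\Sigma)$. Starting from $A^{(0)}=0$, the algorithm computes

$$
\begin{aligned}
B^{(t)}&=\mathrm{prox}_{\gamma\lambda_1\|\cdot\|_{2,1}}(A^{(t)}),\\
C^{(t)}&=\mathrm{prox}_{\gamma\lambda_2\|\cdot\|_\star}(M^{(t)}),\qquad M^{(t)}=2B^{(t)}-A^{(t)}-\gamma(\widehat\Sigma B^{(t)}-\widehat U),\\
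A^{(t+1)}&=A^{(t)}+C^{(t)}-B^{(t)}.
\end{aligned}\tag{2.2}
$$

The first map soft-thresholds the row norms, and the second soft-thresholds the singular values. The iteration stops at the first $t$ for which

$$
\frac{\|B^{(t)}-C^{(t)}\|}{1+\|A^{(t+1)}\|}\le\mathrm{tol}. \tag{2.3}
$$

The *reported rank* is the number of singular values of the last iterate that are at least $\delta$. All our statements hold whether that iterate is $B^{(t)}$ or $C^{(t)}$. Zeng, Zhang and Mai (2023) use $\gamma=1.99/\lambda_{\max}(\widehat\Sigma)$ and $\mathrm{tol}=\delta$.

## 3. A Slowly Converging Example

Fix $\lambda_1,\lambda_2>0$, a target rank $d\in\{0,\ldots,K-2\}$, and $p\ge2K$. Put $(k,\zeta)=(K-d,1)$ if $d\ge1$, and $(k,\zeta)=(K-1,0)$ if $d=0$.

For $\xi\in\mathbb R^{2k}$, let $\mathcal E(\xi)$ be the $2(k+1)\times k$ matrix with rows

$$
2^{-1/2}(\xi_{2j}e_j+\xi_{2j+1}e_{j+1})^\top,\qquad 2^{-1/2}(\xi_{2j}e_j-\xi_{2j+1}e_{j+1})^\top,\qquad j=0,\ldots,k.
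$$

Here, the $e_j$ are coordinate vectors, and $\xi_0=\xi_{2k+1}=0$. The map $\mathcal E$ is a linear isometry. The opposite signs make the columns of $\mathcal E(\xi)$ orthogonal, so its singular values are $\|(\xi_{2j-1},\xi_{2j})\|$, for $j=1,\ldots,k$. Therefore,

$$
\Omega\{\mathcal E(\xi)\}=\sum_{i=0}^{2k}\rho_i\|(\xi_i,\xi_{i+1})\|,\qquad
\rho_i=\begin{cases}\sqrt2\lambda_1,&i\text{ even},\\ \lambda_2,&i\text{ odd}.\end{cases}
$$

The two penalties thus form alternate links of a chain. Define

$$
u=(\rho_0+\rho_1+\zeta,\ \rho_2,\ \rho_3,\ \ldots,\ \rho_{2k})^\top.
$$

If $d\le1$, let $U_0=\mathcal E(u)$. If $d\ge2$, let $U_0$ be block diagonal with blocks $\mathcal E(u)$ and $(1+\lambda_1+\lambda_2)I_{d-1}$. In both cases, $U_0$ has $K-1$ columns and at most $2K$ rows. We append zero rows to obtain $p$ rows, and set

$$
\widehat\Sigma=I_p,\qquad\widehat U=U_0O^\top, \tag{3.1}
$$

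where $O\in\mathbb R^{K\times(K-1)}$ is any matrix with orthonormal columns.

## 4. Theoretical Properties

For a minimizer of rank $d$, define

$$
r=K-1-d,\qquad q=\begin{cases}4^r,&d\ge1,\\4^r/2,&d=0,\end{cases}\qquad \nu=\frac1{2q-2}\quad(\text{when }r\ge1). \tag{4.1}
$$

We first give the upper bounds.

**Theorem 2.** *Consider any input with $\mathcal B\ne\emptyset$ and any admissible $\gamma$. The sequences $B^{(t)}$ and $C^{(t)}$ converge to the same minimizer $\widehat B$. Let $d=\mathrm{rank}(\widehat B)$.*

*(i) If $d=K-1$, both sequences converge linearly.*

*(ii) If $d\le K-2$, then for $t\ge1$,*

$$
\mathrm{dist}(B^{(t)},\mathcal B)+\mathrm{dist}(C^{(t)},\mathcal B)\lesssim t^{-1/2-\nu},\qquad\|B^{(t)}-C^{(t)}\|\lesssim t^{-1-\nu}.
$$

*(iii) In both cases, $\mathrm{dist}(B^{(t)},\mathcal B)+\mathrm{dist}(C^{(t)},\mathcal B)\lesssim\|B^{(t)}-C^{(t)}\|^{q/(2q-1)}$.*

For reduced-rank fits, none of these exponents can be improved.

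**Theorem 3.** *Let $0\le d\le K-2$, $p\ge2K$, and $\lambda_1,\lambda_2>0$. For the input (3.1), the minimizer $\widehat B$ is unique and has rank $d$. For every $\gamma\in(0,2)$, as $t\to\infty$,*

$$
\|B^{(t)}-\widehat B\|\asymp t^{-1/2-\nu},\qquad\sigma_{K-1}(B^{(t)})\asymp t^{-1},\qquad\|B^{(t)}-C^{(t)}\|\asymp t^{-1-\nu}.
$$

*The first two statements also hold for $C^{(t)}$.*

Table 1 lists the resulting exponents.

**Table 1.** Exact worst-case orders for a nonzero minimizer of rank $K-1-r$.

| $r$ | Distance to $\mathcal B$ | Residual | Distance at termination |
|---|---|---|---|
| 1 | $t^{-2/3}$ | $t^{-7/6}$ | $\mathrm{tol}^{4/7}$ |
| 2 | $t^{-8/15}$ | $t^{-31/30}$ | $\mathrm{tol}^{16/31}$ |
| 3 | $t^{-32/63}$ | $t^{-127/126}$ | $\mathrm{tol}^{64/127}$ |

In Theorem 3, even the smallest spurious singular value is eventually much larger than the residual. This has a direct consequence for rank selection. By *Gaussian sampling*, we mean independent observations with $X\mid(Y=k)\sim N(\mu_k,\Sigma)$ and $\Sigma$ positive definite, conditional on labels that include every class.

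**Corollary 1.** *Let $\gamma=1.99/\lambda_{\max}(\widehat\Sigma)$. In (i) and (ii), let $\mathrm{tol}=\delta$, and let $d$, $p$, $\lambda_1$, and $\lambda_2$ be as in Theorem 3.*

*(i) For the input (3.1) and all sufficiently small $\delta$, the reported rank is $K-1$, although the minimizer has rank $d$.*

*(ii) Assume Gaussian sampling with $n\ge p+K$. For each sufficiently small $\delta$, there is a positive probability that the reported rank is $K-1$ while the minimizer has exactly $d$ singular values that are at least $\delta$.*

*(iii) Let $\mathrm{tol}=\delta^\kappa$. If $\kappa\ge2$, then for every input with a unique minimizer, the reported rank equals the rank of that minimizer for all sufficiently small $\delta$. If $0<\kappa<2$, this statement is false for all sufficiently large $K$.*

The probability in (ii) may be very small, and we make no claim about its size. Indeed, the inputs on which convergence is not linear form a null set.

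**Theorem 4.** *Fix $\lambda_1,\lambda_2>0$, and assume Gaussian sampling with $n>K$ and any $p$. With probability one, either $\mathcal B$ is empty, or the minimizer is unique and (2.2) converges linearly for every admissible $\gamma$.*

The constants in Theorem 4 cannot be uniform near (3.1). Each iterate and the minimizer are continuous in the input there, so a uniform linear bound would contradict Theorem 3.

## 5. Conclusion

We have determined the worst-case convergence exponent of the LSLDA algorithm for every number of classes and every rank of the fit. For nonzero fits, it depends only on the rank deficiency, and it tends to $1/2$ as the deficiency grows. The lower bound holds for a perfectly conditioned loss and cannot be removed by changing the admissible step size. For a guarantee covering all inputs with a unique minimizer, the stopping tolerance should be the square of the rank threshold. These results concern a fixed input as $t\to\infty$ or $\delta\to0$, and do not contradict the statistical consistency of the exact minimizer. The distribution of the iteration count when $n$ and $p$ grow remains open.

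## Supplementary Material

This part contains all the proofs. We write $\Sigma,U$ for $\widehat\Sigma,\widehat U$, and use subscripts for the iteration number. Define

$$
\mathcal G=\{G:\max_j\|g_j\|\le\lambda_1\},\qquad\mathcal H=\{H:\sigma_1(H)\le\lambda_2\}.
$$

For $G\in\mathcal G$ and $H\in\mathcal H$, put

$$
\varphi(B,G)=\lambda_1\|B\|_{2,1}-\langle B,G\rangle,\qquad\psi(B,H)=\lambda_2\|B\|_\star-\langle B,H\rangle.
$$

These gaps are nonnegative. They vanish exactly when $G$ and $H$ are subgradients of the respective penalties at $B$.

### S1. Proof of Theorem 1

The first lemma collects known properties of the individual norms (see Zhou and So (2017)). We include a short proof.

**Lemma S1.** *(a) Fix $G\in\mathcal G$ and $H\in\mathcal H$. Write $H=\lambda_2(PQ^\top+E)$, where $P$ and $Q$ have orthonormal columns (possibly none), $P^\top E=0$, $EQ=0$, and $\sigma_1(E)<1$. Let*

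$$
\mathcal C_1=\{B:b_j\in\mathbb R_+g_j\text{ for all }j,\ b_j=0\text{ if }\|g_j\|<\lambda_1\},\qquad\mathcal C_2=\{PSQ^\top:S\succeq0\}.
$$

*These are the zero sets of $\varphi(\cdot,G)$ and $\psi(\cdot,H)$. On bounded sets, $\mathrm{dist}^2(B,\mathcal C_1)\lesssim\varphi(B,G)$ and $\mathrm{dist}^2(B,\mathcal C_2)\lesssim\psi(B,H)$.*

*(b) Fix $B$, and let $P_0$ and $Q_0$ contain its left and right singular vectors with nonzero singular values. Uniformly over $G\in\mathcal G$ and $H\in\mathcal H$,*

$$
\sum_{j:b_j\ne0}\Big\|g_j-\frac{\lambda_1b_j}{\|b_j\|}\Big\|^2\lesssim\varphi(B,G),\qquad\|HQ_0-\lambda_2P_0\|^2+\|H^\top P_0-\lambda_2Q_0\|^2\lesssim\psi(B,H).
$$

*Proof.* For a unit vector $a$ and $\|x\|\le\lambda$,

$$
\|x-\lambda a\|^2\le2\lambda(\lambda-a^\top x). \tag{S.1}
$$

Applying (S.1) to each row and to each pair of singular vectors gives (b). It also gives the bound in (a) for rows with $\|g_j\|=\lambda_1$. Every other row contributes at least $(\lambda_1-\|g_j\|)\|b_j\|$ to $\varphi$.

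For unit vectors $a$ and $b$, let $a_\perp=a-PP^\top a$ and $b_\perp=b-QQ^\top b$. Then,

$$
1-a^\top Hb/\lambda_2\ge\tfrac12\|P^\top a-Q^\top b\|^2+\tfrac12\{1-\sigma_1(E)\}(\|a_\perp\|^2+\|b_\perp\|^2)\gtrsim\|ab^\top-Pww^\top Q^\top\|^2,
$$

where $w=Q^\top b$. Summing over the singular value decomposition of $B$ and using the Cauchy–Schwarz inequality gives $\mathrm{dist}^2(B,\mathcal C_2)\lesssim\|B\|_\star\psi(B,H)$. Finally, the gaps vanish on $\mathcal C_1$ and $\mathcal C_2$ by direct calculation. ∎

The cone $\mathcal C_2$ is curved. The next lemma shows that its intersection with $\mathcal C_1$ is not.

**Lemma S2.** *The cone $\mathcal C=\mathcal C_1\cap\mathcal C_2$ is polyhedral, and for all $B$,*

$$
\mathrm{dist}(B,\mathcal C)\lesssim\mathrm{dist}(B,\mathcal C_1)+\mathrm{dist}(B,\mathcal C_2).
$$

*Proof.* Let $\mathcal L=\mathrm{span}(\mathcal C_1)\cap\mathrm{span}(\mathcal C_2)$. The distance to an intersection of two subspaces is at most a constant times the sum of the distances to them. It therefore suffices to consider $B\in\mathcal L$, and we may assume that $\mathcal L\neq\{0\}$.

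Put $\Gamma(B)=BQP^\top$. For $B=PSQ^\top\in\mathrm{span}(\mathcal C_2)$, the matrix $\Gamma(B)=PSP^\top$ is symmetric, and $B=\Gamma(B)PQ^\top$. Such a $B$ lies in $\mathcal C_2$ if and only if $\Gamma(B)\succeq0$.

Choose $B^\circ\in\mathcal L$ whose set $J$ of nonzero rows contains that of every element of $\mathcal L$. This is possible because $\mathcal L$ is not a finite union of proper subspaces. Join $i,j\in J$ when $\Gamma(B^\circ)_{ij}\ne0$, and let $J_1,J_2,\ldots$ be the connected components. Let $E_a$ be $B^\circ$ with the rows outside $J_a$ set to zero.

The matrix $\Gamma(E_a)$ is a diagonal block of $\Gamma(B^\circ)$, padded with zeros. It is symmetric, and its range lies in $\mathrm{span}(P)$. Because $E_a=\Gamma(E_a)PQ^\top$, we have $E_a\in\mathrm{span}(\mathcal C_2)$, and hence $E_a\in\mathcal L$.

The $j$th row of any $B\in\mathcal L$ is a multiple of $g_j$, so $B=DB^\circ$ for a diagonal matrix $D$. The symmetry of $\Gamma(B)=D\Gamma(B^\circ)$ forces $D$ to be constant on each $J_a$. Thus, $B=\sum_ac_aE_a$. By the block structure, $B\in\mathcal C$ if and only if every $c_aE_a$ lies in $\mathcal C$. It follows that $\mathcal C$ is generated by finitely many of the matrices $\pm E_a$.

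If $c_aE_a\notin\mathcal C_1$, one of its rows is a negative multiple of $g_j$, and $|c_a|\lesssim\mathrm{dist}(B,\mathcal C_1)$. If $c_aE_a\notin\mathcal C_2$, then $c_a\Gamma(E_a)$ has a negative eigenvalue. This is also an eigenvalue of $\Gamma(B)$, so $|c_a|\lesssim\mathrm{dist}(B,\mathcal C_2)$. Deleting all such terms from $B$ gives an element of $\mathcal C$ within the required distance. ∎

*Proof of Theorem 1.* Fix $\widehat B\in\mathcal B$. By optimality, $U-\mathcal X^*\nabla\ell(\mathcal X\widehat B)=G+H$, where $G$ and $H$ are subgradients of the two penalties at $\widehat B$. Then,

$$
F(B)-F(\widehat B)=\big\{\ell(\mathcal XB)-\ell(\mathcal X\widehat B)-\langle\nabla\ell(\mathcal X\widehat B),\mathcal X(B-\widehat B)\rangle\big\}+\varphi(B,G)+\psi(B,H).
$$

On bounded sets, the term in braces is $\gtrsim\|\mathcal X(B-\widehat B)\|^2$. Hence, $\mathcal B=\{B\in\mathcal C:\mathcal XB=\mathcal X\widehat B\}$, which is a polyhedron.

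By Hoffman (1952), the distance to a nonempty intersection of two polyhedra is at most a constant times the sum of the distances to them. With Lemma S2, this gives

$$
\mathrm{dist}(B,\mathcal B)\lesssim\|\mathcal X(B-\widehat B)\|+\mathrm{dist}(B,\mathcal C_1)+\mathrm{dist}(B,\mathcal C_2). \tag{S.2}
$$

Lemma S1(a) completes the proof. ∎

### S2. An error bound for the dual variables

From now on, $F$ is given by (2.1). Let $m=K-1$, and choose $O\in\mathbb R^{K\times m}$ with orthonormal columns such that $U=UOO^\top$. All iterates have their rows in $\mathrm{span}(O)$. So do all minimizers, because replacing $B$ with $BOO^\top\neq B$ strictly decreases $\|B\|_{2,1}$ and increases no other term of $F$. Multiplying on the right by $O$, we may therefore assume that all matrices are $p\times m$.

The matrix $R=U-\Sigma B$ is the same for all $B\in\mathcal B$, and satisfies $\langle R,B\rangle=\Omega(B)$ for these $B$. Define the nonempty set

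$$
\mathcal D=\{H\in\mathcal H:R-H\in\mathcal G\}.
$$

For every $B\in\mathcal B$ and $H\in\mathcal D$, we have $\varphi(B,R-H)=\psi(B,H)=0$.

**Lemma S3.** *Let $\widehat B\in\mathcal B$ have rank $d$, and define $q$ by (4.1). If $G\in\mathcal G$ and $H\in\mathcal H$ satisfy*

$$
\|R-G-H\|^2+\varphi(\widehat B,G)+\psi(\widehat B,H)\le\varepsilon^2,
$$

*then $\mathrm{dist}(H,\mathcal D)\lesssim\varepsilon^{1/q}$.*

*Proof.* Because $\mathcal H$ is bounded, we may assume that $\varepsilon\le1$. Let $\mathcal V_j$ be the ball of radius $\lambda_1$ centered at the $j$th row of $R$. Then, $H\in\mathcal D$ if and only if $h_j\in\mathcal V_j$ for all $j$ and $\sum_jh_jh_j^\top\preceq\lambda_2^2I$. Define the Lipschitz function

$$
v(H)=\mathrm{dist}(H,\mathcal H)+\mathrm{dist}(H,R-\mathcal G).
$$

Fix $\widehat H\in\mathcal D$. For an index set $J$ and a subspace $W\subseteq\mathbb R^m$, let

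$$
\mathcal A(J,W)=\{H:h_j=\widehat h_j\text{ for }j\in J,\ h_j\in W\text{ for }j\notin J\}.
$$

We claim that if $\widehat H\in\mathcal A(J,W)$, then

$$
\mathrm{dist}(H,\mathcal D)\lesssim v(H)^{4^{-\dim W}}\quad\text{on bounded subsets of }\mathcal A(J,W). \tag{S.3}
$$

We use induction on $\dim W$. If $W=\{0\}$, then $\mathcal A(J,W)=\{\widehat H\}$, and there is nothing to prove. Suppose that $\dim W\ge1$.

*Step 1: tangent rows.* Suppose that $j\notin J$ and $\mathcal V_j\cap W$ is a single point, necessarily $\widehat h_j$. The squared distance from $h_j\in W$ to the center of $\mathcal V_j$ is $\lambda_1^2+\|h_j-\widehat h_j\|^2$. Thus, $\|h_j-\widehat h_j\|\lesssim v(H)^{1/2}$. Replace all such rows with $\widehat h_j$, and add their indices to $J$.

For each remaining $j\notin J$, the set $\mathcal V_j'=\mathcal V_j\cap W$ is a ball of positive radius in $W$. By the Pythagorean identity, $\mathrm{dist}(h_j,\mathcal V_j')\lesssim\mathrm{dist}(h_j,\mathcal V_j)$. Project $h_j$ onto $\mathcal V_j'$.

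The resulting matrix $H'$ satisfies $\|H'-H\|+v(H')\lesssim\eta$, where $\eta=v(H)^{1/2}$. If there are no tangent rows, this holds with $\eta=v(H)$.

*Step 2: the spectral constraint.* Put

$$
\Lambda=\lambda_2^2I-\sum_{j\in J}\widehat h_j\widehat h_j^\top\succeq0,\qquad N(H')=\sum_{j\notin J}h_j'h_j'^\top.
$$

Define a symmetric operator $\Lambda_W$ on $W$ by $x^\top\Lambda_Wx=\min_{y\perp W}(x+y)^\top\Lambda(x+y)$. The minimum is attained at a linear function of $x$. For positive semidefinite $N$ with range in $W$, the condition $N\preceq\Lambda$ is equivalent to $N\preceq\Lambda_W$ on $W$. Similarly, $v(H')\lesssim\eta$ implies that

$$
N(H')\preceq\Lambda_W+O(\eta)I\quad\text{on }W. \tag{S.4}
$$

Suppose first that some $H^\circ\in\mathcal A(J,W)$ has $h_j^\circ\in\mathcal V_j'$ for $j\notin J$, and $N(H^\circ)\prec\Lambda_W$ on $W$. The function $H\mapsto x^\top N(H)x$ is convex. Hence, a convex combination of $H'$ and $H^\circ$, with weight $O(\eta)$ on $H^\circ$, lies in $\mathcal D$. This gives $\mathrm{dist}(H,\mathcal D)\lesssim\eta$, which implies (S.3).

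Otherwise, the minimax theorem gives $\Theta\succeq0$ on $W$, with trace one, such that

$$
\sum_{j\notin J}\tau_j\ge\mathrm{tr}(\Theta\Lambda_W),\qquad\tau_j=\min_{x\in\mathcal V_j'}x^\top\Theta x.
$$

By (S.4), $\sum_{j\notin J}(h_j'^\top\Theta h_j'-\tau_j)\lesssim\eta$, and every term is nonnegative. The same argument applied to $\widehat H\in\mathcal D$ shows that $\widehat h_j$ attains $\tau_j$. There are two types of rows.

- If $\tau_j=0$, then $h_j'$ is within $O(\eta^{1/2})$ of $W'=\ker\Theta\subsetneq W$, and $\widehat h_j\in W'$.
- If $\tau_j>0$, then $\Theta\widehat h_j\ne0$, and $\widehat h_j$ minimizes the linear function $\langle\Theta\widehat h_j,\cdot\rangle$ over the ball $\mathcal V_j'$. By convexity and (S.1),
$$
h_j'^\top\Theta h_j'-\tau_j\ge2\langle\Theta\widehat h_j,h_j'-\widehat h_j\rangle\gtrsim\|h_j'-\widehat h_j\|^2.
$$

Let $J'$ consist of $J$ and the indices of the second type. Then, $\widehat H\in\mathcal A(J',W')$, and $H$ is within $O(\eta^{1/2})$ of $\mathcal A(J',W')$. The induction hypothesis gives

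$$
\mathrm{dist}(H,\mathcal D)\lesssim(\eta^{1/2})^{4^{-(\dim W-1)}}, \tag{S.5}
$$

which proves (S.3).

*Step 3: the initial subspace.* Under the assumption of the lemma, $v(H)\le\varepsilon$.

If $d=0$, take $J=\emptyset$ and $W=\mathbb R^m$. There are no tangent rows, so $\eta=v(H)$. Step 2 and (S.5) then give the exponent $2\cdot4^{-m}=1/q$.

If $d\ge1$, let $J$ index the nonzero rows of $\widehat B$, and let $W=\ker\widehat B$, which has dimension $r$. For $j\in J$, Lemma S1(b) and $\|R-G-H\|\le\varepsilon$ give $\|h_j-\widehat h_j\|\lesssim\varepsilon$. For $j\notin J$, the $j$th row of $P_0$ is zero, so $\|Q_0^\top h_j\|\lesssim\varepsilon$ and $Q_0^\top\widehat h_j=0$. Thus, $\widehat H\in\mathcal A(J,W)$, and $H$ is within $O(\varepsilon)$ of this set. Now, (S.3) gives the exponent $4^{-r}=1/q$. ∎

### S3. Proof of Theorem 2

*Step 1: the basic inequality.* Define

$$
G_t=(A_t-B_t)/\gamma,\qquad H_t=(M_t-C_t)/\gamma,\qquad\Delta_t=C_t-B_t=A_{t+1}-A_t.
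$$

Then, $G_t\in\mathcal G$ and $H_t\in\mathcal H$ are subgradients of the respective penalties at $B_t$ and $C_t$, and

$$
G_t+H_t=U-\Sigma B_t-\Delta_t/\gamma. \tag{S.6}
$$

Apply one iteration to two starting points, and use a tilde for the differences between corresponding quantities. From $\widetilde A=\widetilde B+\gamma\widetilde G$ and (S.6), we obtain the standard identity

$$
\|\widetilde A\|^2-\|\widetilde A+\widetilde\Delta\|^2=\|\widetilde\Delta\|^2+2\gamma\langle\Sigma\widetilde B,\widetilde B+\widetilde\Delta\rangle+2\gamma\langle\widetilde G,\widetilde B\rangle+2\gamma\langle\widetilde H,\widetilde C\rangle.
$$

The last two terms are nonnegative by the monotonicity of subgradients. Moreover, $\langle\Sigma\widetilde B,\widetilde B\rangle\ge\|\Sigma\widetilde B\|^2/\lambda_{\max}(\Sigma)$ and $\gamma\lambda_{\max}(\Sigma)<2$. Therefore,

$$
\|\widetilde A\|^2-\|\widetilde A+\widetilde\Delta\|^2\gtrsim\|\widetilde\Delta\|^2+\|\Sigma\widetilde B\|^2+\langle\widetilde G,\widetilde B\rangle+\langle\widetilde H,\widetilde C\rangle. \tag{S.7}
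$$

Every matrix $B+\gamma(R-H)$, with $B\in\mathcal B$ and $H\in\mathcal D$, is a fixed point of the iteration. By (S.7), the distance from $A_t$ to each fixed point is nonincreasing, and $\Delta_t\to0$. A cluster point of $A_t$ is thus a fixed point, and is the limit of the whole sequence. Denote it by $\widehat A$, with associated matrices $\widehat B$, $\widehat G$, and $\widehat H$. By (S.6), $\widehat B\in\mathcal B$.

Put

$$
a_t=\|A_t-\widehat A\|,\qquad\varepsilon_t=(a_t^2-a_{t+1}^2)^{1/2},\qquad X_t=B_t-\widehat B,\qquad Z_t=R-G_t-H_t=\Sigma X_t+\Delta_t/\gamma.
$$

Then, $\|X_t\|\le a_t$, and

$$
\sum_{s\ge t}\varepsilon_s^2=a_t^2,\qquad\varepsilon_t^2\le2a_t\|\Delta_t\|. \tag{S.8}
$$

Applying (S.7) to $A_t$ and $\widehat A$ gives

$$
\|\Delta_t\|^2+\|\Sigma X_t\|^2+\varphi(B_t,\widehat G)+\psi(C_t,\widehat H)+\varphi(\widehat B,G_t)+\psi(\widehat B,H_t)\lesssim\varepsilon_t^2. \tag{S.9}
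$$

*Step 2: the rate for $a_t$.* Note that $\|\Sigma^{1/2}X_t\|\lesssim\|\Sigma X_t\|$ and $\mathrm{dist}(B_t,\mathcal C_2)\le\|\Delta_t\|+\mathrm{dist}(C_t,\mathcal C_2)$. Using (S.2) for the pair $(\widehat G,\widehat H)$, together with Lemma S1(a) and (S.9), we obtain

$$
\mathrm{dist}(B_t,\mathcal B)+\mathrm{dist}(C_t,\mathcal B)\lesssim\varepsilon_t. \tag{S.10}
$$

Lemma S3 gives $\mathrm{dist}(H_t,\mathcal D)\lesssim\varepsilon_t^{1/q}$. Hence, $A_t=B_t+\gamma(R-H_t-Z_t)$ is within $O(\varepsilon_t^{1/q})$ of some fixed point $A'$. Because $\|\widehat A-A'\|\le\|A_t-A'\|$, it follows that

$$
a_t\lesssim\varepsilon_t^{1/q},\quad\text{that is,}\quad a_{t+1}^2\le a_t^2-ca_t^{2q}\ \text{ for some }c>0. \tag{S.11}
$$

For $q=1$, this proves (i). For $q>1$, the sequence $a_t^{2-2q}$ increases by at least $(q-1)c$ at each step, unless $a_t$ reaches zero. Thus, $a_t\lesssim t^{-\nu}$.

In addition, (S.8) and (S.11) give $\varepsilon_t^{2-1/q}\lesssim\|\Delta_t\|$. With (S.10), this proves (iii).

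*Step 3: a tail bound for the residuals.* We show that

$$
\sum_{s\ge t}\|\Delta_{s+1}\|^2\lesssim a_t\|\Delta_t\|. \tag{S.12}
$$

Use a dot for forward differences, so that $\dot X_s=X_{s+1}-X_s$. Applying (S.7) to $A_{s+1}$ and $A_s$ shows that $\|\Delta_s\|$ is nonincreasing, and that

$$
\sum_{s\ge t}\big(\|\dot\Delta_s\|^2+\|\Sigma\dot X_s\|^2\big)\lesssim\|\Delta_t\|^2. \tag{S.13}
$$

The matrix $G_{s+1}$ maximizes $\langle B_{s+1},\cdot\rangle$ over $\mathcal G$, so $\langle B_{s+1},\dot G_s\rangle\ge0$. Likewise, $\langle C_{s+1},\dot H_s\rangle\ge0$. Adding these inequalities gives

$$
\langle\Delta_{s+1},\dot G_s\rangle+\langle C_{s+1},\dot Z_s\rangle\le0.
$$

Substitute $\gamma\dot G_s=\Delta_s-\dot X_s$, $C_{s+1}=\widehat B+X_{s+1}+\Delta_{s+1}$, and $\gamma\dot Z_s=\gamma\Sigma\dot X_s+\dot\Delta_s$. This yields

$$
\|\Delta_{s+1}\|^2\le-\gamma\langle\widehat B,\dot Z_s\rangle-\gamma\langle X_{s+1},\Sigma\dot X_s\rangle-\gamma\langle\Delta_{s+1},\Sigma\dot X_s\rangle+\omega_s, \tag{S.14}
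$$

where $\omega_s=\langle X_{s+1},\Delta_s\rangle-\langle X_s,\Delta_{s+1}\rangle$.

We sum (S.14) over $s\ge t$. For every $B\in\mathcal B$,

$$
\langle B,Z_s\rangle=\varphi(B,G_s)+\psi(B,H_s)\ge0. \tag{S.15}
$$

The first term on the right of (S.14) therefore sums to $\gamma\langle\widehat B,Z_t\rangle\lesssim\varepsilon_t^2$. The second sums to at most $\gamma\langle X_t,\Sigma X_t\rangle/2\lesssim\varepsilon_t^2$. Both bounds are $O(a_t\|\Delta_t\|)$ by (S.8). The third term has a sum of the same order, by the Cauchy–Schwarz inequality, (S.8), (S.9), and (S.13).

It remains to sum $\omega_s$. Let $\Pi$ be the orthogonal projection onto $\mathrm{span}(\mathcal B-\widehat B)$. Put $X_s'=\Pi X_s$, $X_s''=X_s-X_s'$, and $f_s=\langle X_s''-X_s',\Delta_s\rangle$. Expanding the inner products shows that

$$
\omega_s=(f_{s+1}-f_s)-\langle X_s''+X_{s+1}'',\dot\Delta_s\rangle+\langle\dot X_s',\Pi\Delta_s+\Pi\Delta_{s+1}\rangle.
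$$

The first part telescopes, and $|f_t|\le a_t\|\Delta_t\|$. For the second, $\|X_s''\|\le\mathrm{dist}(B_s,\mathcal B)\lesssim\varepsilon_s$, so its sum is $O(a_t\|\Delta_t\|)$ by (S.8) and (S.13). For the third, $\|\dot X_s'\|\le\|\Delta_s\|\le\|\Delta_t\|$, so it suffices to prove that

$$
\sum_{s\ge t}\|\Pi\Delta_s\|\lesssim a_t. \tag{S.16}
$$

Fix $B\in\mathcal B$. Because $\Sigma(B-\widehat B)=0$, (S.15) and (S.9) give

$$
\langle B-\widehat B,\Delta_s\rangle=\gamma\langle B-\widehat B,Z_s\rangle\ge-O(\varepsilon_s^2).
$$

The negative parts of these numbers sum to $O(a_t^2)$ over $s\ge t$. The numbers themselves sum to $\langle B-\widehat B,\widehat A-A_t\rangle=O(a_t)$. Their absolute values therefore sum to $O(a_t)$. Finitely many matrices $B-\widehat B$ span the range of $\Pi$, which proves (S.16), and hence (S.12).

*Step 4: the last iterate.* By (S.12) and monotonicity, $t\|\Delta_{2t}\|^2\lesssim t^{-\nu}\|\Delta_t\|$. Thus, $\chi_t=t^{1+\nu}\|\Delta_t\|$ satisfies $\chi_{2t}^2\le c'\chi_t$ for a constant $c'$. Along powers of two, $\chi_t\le\max(\chi_1,c')$. Monotonicity then gives $\|\Delta_t\|\lesssim t^{-1-\nu}$ for all $t\ge1$. By (S.8),

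$$
\varepsilon_t\lesssim t^{-1/2-\nu}=t^{-q\nu}. \tag{S.17}
$$

With (S.10), this proves (ii). ∎

### S4. Proof of Theorem 3

Because $\Sigma=I$, zero rows remain zero and the two diagonal blocks evolve separately. The second block, if present, has minimizer $I_{d-1}$ and converges linearly by Theorem 2(i). We may thus consider the block $U=\mathcal E(u)$ alone.

*Step 1: the minimizer and the chain equations.* Let

$$
\widehat g=(\rho_0,\rho_2,0,\rho_4,\ldots,0,\rho_{2k})^\top,\qquad\widehat h=(\rho_1,0,\rho_3,0,\ldots,\rho_{2k-1},0)^\top.
$$

Then, $\mathcal E(\widehat g)\in\mathcal G$ and $\mathcal E(\widehat h)\in\mathcal H$ are subgradients at $\mathcal E(\zeta e_1)$, and $\widehat g+\widehat h=u-\zeta e_1$. Hence, $\widehat B=\mathcal E(\zeta e_1)$ is the unique minimizer for this block. It has rank $\zeta$, so the full minimizer has rank $d$. Put $i_0=1+\zeta$. Both the block and the full problem have $q=2^{2k-i_0}$.

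The iterates remain in the range of $\mathcal E$, and we identify them with vectors in $\mathbb R^{2k}$. The first proximal map soft-thresholds the coordinate pairs $(i,i+1)$ with $i$ even, at level $\gamma\rho_i$. The second does the same for $i$ odd.

For $1\le i\le2k-1$, let $(v_i,w_{i+1})$ be the coordinates $(i,i+1)$ of $G_t$ if $i$ is even, and of $H_t$ if $i$ is odd. The corresponding coordinates of $B_t$ or $C_t$ equal $x_i(v_i,w_{i+1})$ and have norm $\rho_ix_i$, for some $x_i\ge0$. Let $w_1$ and $v_{2k}$ be the first and last coordinates of $G_t$, and let $z_i$ be the coordinates of $Z_t$. We suppress the dependence on $t$.

By the definition of $Z_t$,

$$
v_1+w_1=\rho_0+\rho_1-z_1,\qquad v_i+w_i=\rho_i-z_i\quad(2\le i\le2k).
$$

We also have $w_1\le\rho_0$ and $w_{i+1}^2\le\rho_i^2-v_i^2\le2\rho_i(\rho_i-v_i)$. Consequently,

$$
w_2^2\le2\rho_1z_1,\qquad w_{i+1}^2\le2\rho_i(w_i+z_i)\quad(2\le i\le2k-1). \tag{S.18}
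$$

Comparing the $i$th coordinates of $B_t$ and $C_t$ gives

$$
x_iv_i-x_{i-1}w_i=(-1)^{i+1}(\Delta_t)_i\quad(2\le i\le2k-1). \tag{S.19}
$$

*Step 2: upper bounds along the chain.* Put $\theta_i=2^{2k-i}\nu$, so that $\theta_{i_0}=q\nu=1/2+\nu$ and

$$
\sum_{i=i_0+1}^{2k-1}\theta_i=(q-2)\nu=\tfrac12-\nu. \tag{S.20}
$$

By (S.9) and (S.17), $\|Z_t\|\lesssim\varepsilon_t\lesssim t^{-q\nu}$. If $\zeta=0$, then $w_2^2\lesssim\varepsilon_t$ by (S.18). If $\zeta=1$, then $x_1\to1/\rho_1$ and $|x_1w_2|\le\|C_t-\widehat B\|\lesssim\varepsilon_t$. In both cases, $|w_2|\lesssim t^{-\theta_2}$. Induction using (S.18) gives

$$
|w_i|\lesssim t^{-\theta_i}\quad(2\le i\le2k). \tag{S.21}
$$

Moreover, $v_1\le\rho_1$ implies that $0\le\rho_0-w_1\le z_1$. It follows that $v_i\to\rho_i$ for every $i$, and that $G_t\to\widehat g$. Write $y_t=w_{2k}$. Because $\theta_i\ge2\nu$ for $i<2k$, and $q\ge2$,

$$
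a_t\le\|X_t\|+\gamma\|G_t-\widehat g\|\lesssim|y_t|+t^{-2\nu}. \tag{S.22}
$$

*Step 3: an exact recursion for the last coordinate.* Set $y_{-1}=\rho_{2k}$. We claim that for all $t\ge0$,

$$
(A_t)_{2k}=\gamma(\rho_{2k}-y_{t-1}),\qquad(B_t)_{2k}=0,\qquad y_t=\frac{y_{t-1}}{1+x_{2k-1}/\gamma}. \tag{S.23}
$$

The first identity holds at $t=0$. Suppose that it holds at time $t$, with $0<y_{t-1}\le\rho_{2k}$. Then, $|(A_t)_{2k}|<\gamma\rho_{2k}$, so $(B_t)_{2k}=0$ and $(M_t)_{2k}=\gamma y_{t-1}$. On the other hand, $M_t=C_t+\gamma H_t$ gives $(M_t)_{2k}=(x_{2k-1}+\gamma)y_t$. This proves the third identity. Finally,

$$
(A_{t+1})_{2k}=(A_t)_{2k}+x_{2k-1}y_t=\gamma(\rho_{2k}-y_t),
$$

which completes the induction. In particular, $y_t$ is positive and nonincreasing.

*Step 4: the last coordinate decays slowly.* For large $T$, let $S_i$ be the sum of $x_i$ over $T<t\le2T$. Coordinates $i_0$ and $i_0+1$ of $\widehat B$ are zero, so $x_{i_0}\lesssim\varepsilon_t$ by (S.10). By (S.8) and the Cauchy–Schwarz inequality, $S_{i_0}\lesssim T^{1/2}a_T$.

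Now sum (S.19) over the same times. The residuals telescope to $A_{2T+1}-A_{T+1}$, which has norm at most $2a_T$. Using $v_i\ge\rho_i/2$, $x_i\geq 0$, and (S.21), we obtain

$$
S_i\lesssim T^{-\theta_i}S_{i-1}+a_T\quad(i_0<i\le2k-1).
$$

By (S.20) and (S.22),

$$
S_{2k-1}\lesssim T^\nu a_T\lesssim T^\nu y_T+T^{-\nu}.
$$

The recursion (S.23) gives $\log(y_T/y_{2T})\le S_{2k-1}/\gamma$. Thus, $\eta_T=T^\nu y_T$ satisfies

$$
\eta_{2T}\ge2^\nu\eta_T\exp\{-c_1(\eta_T+T^{-\nu})\}
$$

for a constant $c_1$. The sequence $\eta_T$ is positive, and is bounded above by (S.21). Hence, there are constants $c_2,c_3>0$ such that, for all large $T$, we have $\eta_{2T}\ge\eta_T$ if $\eta_T\le c_2$, and $\eta_{2T}\ge c_3$ otherwise. It follows that $\eta_T$ is bounded away from zero along powers of two. By monotonicity,

$$
y_t\asymp t^{-\nu}. \tag{S.24}
$$

*Step 5: propagation along the chain.* For $i>i_0$, we have $\theta_i<q\nu$, so $z_i=o(t^{-\theta_i})$. Downward induction from (S.24), using (S.18) and (S.21), shows that for large $t$,

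$$
w_i>0\quad\text{and}\quad w_i\asymp t^{-\theta_i}\qquad(i_0<i\le2k).
$$

Recall that $\|\Delta_t\|\lesssim t^{-1-\nu}=o(t^{-q\nu})$ and $Z_t=C_t-\widehat B+O(\|\Delta_t\|)$.

- If $\zeta=0$, then (S.18) gives $z_1\gtrsim t^{-q\nu}$. Because $z_1=x_1v_1+O(\|\Delta_t\|)$, we have $x_1\asymp t^{-q\nu}$.
- If $\zeta=1$, then (S.18) gives $w_2+z_2\gtrsim t^{-q\nu}$. Because $z_2=x_1w_2+O(\|\Delta_t\|)$, the coordinate $w_2$ is positive and of order $t^{-q\nu}$. By (S.19), $x_2\asymp t^{-q\nu}$.

In both cases, $x_{i_0}\asymp t^{-1/2-\nu}$. Together with Theorem 2, this proves the stated order for $\|B_t-\widehat B\|$ and $\|C_t-\widehat B\|$.

Next, upward induction using (S.19) gives

$$
x_i\asymp t^{-(\theta_{i_0}+\cdots+\theta_i)}\qquad(i_0\le i\le2k-1).
$$

Indeed, by (S.20), these exponents increase to exactly one, so the term $O(t^{-1-\nu})$ in (S.19) is negligible at every step.

The singular values of $C_t$ are $\lambda_2x_i$ for odd $i$. The smallest is therefore of order $t^{-1}$. The same holds for $B_t$, because $\|B_t-C_t\|=o(t^{-1})$. Finally, (S.23) gives

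$$
\|\Delta_t\|\ge(C_t)_{2k}=x_{2k-1}y_t\gtrsim t^{-1-\nu}.
$$

This completes the proof. ∎

### S5. Proofs of Corollary 1 and Theorem 4

Under Gaussian sampling, choose the columns of $O$ to be orthogonal to $((n_k/n)^{1/2})_{k\le K}$. Then, $\widehat U=\widehat UOO^\top$, and $\widehat UO$ is a nondegenerate Gaussian matrix independent of $\widehat\Sigma$. If $n\ge p+K$, then $\widehat\Sigma$ has a positive density on the positive definite matrices.

*Proof of Corollary 1.* For the input (3.1), $\|\Delta_t\|$ is nonincreasing and of order $t^{-1-\nu}$, so it never vanishes. Because $A_t$ is bounded, the stopping time in (2.3) is of order $\mathrm{tol}^{-1/(1+\nu)}$ as $\mathrm{tol}\to0$. With $\mathrm{tol}=\delta$, the $(K-1)$th singular value at termination is of order $\delta^{1/(1+\nu)}$, which exceeds $\delta$ when $\delta$ is small. This proves (i).

For (ii), let $t_1$ and $t_2$ be the stopping times for (3.1) at tolerances $2\delta$ and $\delta/2$. When $\delta$ is small, both $\sigma_{K-1}(B_t)$ and $\sigma_{K-1}(C_t)$ exceed $2\delta$ for all $t_1\le t\le t_2$. The step size and the iterates up to time $t_2+1$ are continuous in the input. All sufficiently close inputs therefore stop between $t_1$ and $t_2$ and report rank $K-1$. The minimizer is also continuous near $\widehat\Sigma=I$, so for these inputs it has exactly $d$ singular values that are at least $\delta$. This open set of inputs has positive probability.

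For (iii), Theorem 2(iii) bounds the error at termination by $O(\delta^{\kappa q/(2q-1)})$. This is $o(\delta)$ when $\kappa\ge2$, so thresholding recovers the rank of the unique minimizer. If $\kappa<2$, take $d=0$ and $K$ large enough that $\kappa q/(2q-1)<1$. The minimizer for (3.1) is then zero. By Theorem 3, the last iterate has norm of order $\delta^{\kappa q/(2q-1)}$, so its reported rank is positive for all small $\delta$. ∎

*Proof of Theorem 4.* We use two published facts, in which $\mathrm{ri}$ denotes the relative interior.

1. For a proper convex function $f$ and Lebesgue almost every $U$, the function $f-\langle U,\cdot\rangle$ has at most one minimizer $\widehat B$, and any such minimizer satisfies $U\in\mathrm{ri}\,\partial f(\widehat B)$ (Drusvyatskiy and Lewis (2011, Corollary 3.5)).
2. If the relative interiors of two closed convex sets meet, then on bounded sets, the distance to their intersection is at most a constant times the sum of the distances to them (Bauschke, Borwein and Li (1999)).

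Condition on $\widehat\Sigma$, and apply the first fact to $f(B)=\langle B,\widehat\Sigma B\rangle/2+\Omega(B)$ on $\mathbb R^{p\times m}$. Almost surely, if a minimizer exists, then it is unique and

$$
R\in\mathrm{ri}(\mathcal F_1+\mathcal F_2)=\mathrm{ri}\,\mathcal F_1+\mathrm{ri}\,\mathcal F_2,
$$

where $\mathcal F_1$ and $\mathcal F_2$ are the subdifferentials of the two penalties at $\widehat B$. The second fact therefore applies to $\mathcal D=\mathcal F_2\cap(R-\mathcal F_1)$.

By Lemma S1(b) and (S.9), $\mathrm{dist}(G_t,\mathcal F_1)\lesssim\varepsilon_t$. Similarly, $H_t$ is within $O(\varepsilon_t)$ of

$$
\lambda_2P_0Q_0^\top+(I-P_0P_0^\top)H_t(I-Q_0Q_0^\top)\in\mathcal F_2.
$$

Because $\|R-G_t-H_t\|\lesssim\varepsilon_t$, we obtain $\mathrm{dist}(H_t,\mathcal D)\lesssim\varepsilon_t$. Hence, (S.11) holds with $q=1$, and convergence is linear. ∎
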